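# The Sample Complexity of Validating Covariate Shift with Posterior Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

Transfer learning saves target labels by assuming a relation between the source and target domains. The saving is of little use if checking the assumption costs as many labels as learning without it. In this article, we determine the cost of checking *covariate shift with posterior drift* (CSPD), under which the two posterior class probabilities are related by an unknown increasing link. This is the assumption that justifies building conformal prediction sets from a source classifier. Suppose that there are $m$ source and $n\le m$ target observations, that the posteriors are $\beta$-Hölder in dimension $d>2\beta$ with $\beta\le1$ and $d\ge2$, and that the link is Lipschitz. We prove that the minimax separation rate is
$$n^{-2\beta/(4\beta+d)}+\frac{1}{\log m}\Big(\frac{\log m}{m}\Big)^{\beta/(2\beta+d)}.$$
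Thus CSPD can be validated with polynomially fewer target labels than are needed to learn the target posterior, but only if the source sample is almost large enough to learn the source posterior. The same exponents hold for arbitrary increasing links under a margin condition, and in the absence of covariate shift. For the weaker generalized CSPD assumption, no amount of source data gives a polynomial saving.

## 1 INTRODUCTION

A classifier is often trained on one population and deployed on another in which labels are scarce. Transfer learning handles this situation by postulating that some feature of the source distribution survives in the target. Whether it does is an empirical question, and the data needed to answer it are the same scarce target labels.

Covariate shift (**CS**) postulates equal posterior class probabilities. Scott (2019) introduced the more flexible **CSPD** model, in which the posteriors need only rank instances in the same order. Cai and Wei (2021) and Reeve et al. (2021) found minimax classification rates under related forms of posterior drift, and Xiang et al. (2026) studied transfer with a known link. These works take the relation between the domains as given.

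Wang and Qiao (2025) brought CSPD to conformal classification. The optimal set-valued classifier thresholds the target posterior (Lei, 2014; Sadinle et al., 2019), and under CSPD one may threshold the source posterior instead. They calibrated the threshold by weighted conformal prediction (Tibshirani et al., 2019) and proposed a weaker assumption, **g-CSPD**, which concerns one threshold. They left the validation of CSPD for future work. Monitoring coverage cannot provide this validation, because a correctly calibrated conformal set covers even when its score ranks instances badly.

Existing testing theory does not settle the question. A point null in a Hölder class can be tested at the rate $n^{-2\beta/(4\beta+d)}$ (Ingster and Suslina, 2003), which is faster than the estimation rate $n^{-\beta/(2\beta+d)}$ (Stone, 1982). Shape constraints, however, can be nearly as hard to test as the function is to estimate (Juditsky and Nemirovski, 2002). CSPD is a shape constraint on the relation between two unknown functions. Recent work treats tests of density ratios (Bordino and Berrett, 2025), goodness of fit under CS (Hou and Xia, 2026), and the label complexity of class-conditional prediction sets (Han et al., 2026). To our knowledge, no minimax rate for testing CSPD was known.

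**Contributions.** We show that detecting a violation of CSPD of size $\varepsilon$ requires, and can be done with,
$$n\asymp\varepsilon^{-2-d/(2\beta)}\ \text{ target labels},\qquad m\asymp\frac{\varepsilon^{-2-d/\beta}}{\log^{1+d/\beta}(1/\varepsilon)}\ \text{ source labels}.$$
Learning the target posterior from target data alone takes $\varepsilon^{-2-d/\beta}$ labels. Our procedure needs no likelihood ratios, and it returns a confidence bound on the violation that is valid whether or not CSPD holds. We also show that the exponents are unchanged for arbitrary increasing links under a margin condition, and when both covariate distributions are uniform.

The proofs build on polynomial approximation and moment matching, as developed for nonsmooth functionals by Lepski et al. (1999), Cai and Low (2011) and Han et al. (2020).

## 2 BACKGROUND

### 2.1 Notations and Settings

We observe independent i.i.d. samples of size $m$ from a source distribution $P$ and of size $n\le m$ from a target distribution $Q$. Covariates lie in $[0,1]^d$, equipped with the sup norm. Fix a class $j$, let $Y\in\{0,1\}$ indicate membership of that class, and write
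$$p(x)=P(Y=1\mid X=x),\qquad q(x)=Q(Y=1\mid X=x).$$
We make two assumptions throughout.

**(A).** Both $p$ and $q$ are $\beta$-Hölder with constant $L$, where $0<\beta\le1$, $d\ge2$ and $d>2\beta$.

**(B).** The unknown marginal $P_X$ has a density at least $1/\kappa$, and the unknown marginal $Q_X$ has a density at most $\kappa$, where $\kappa>1$.

Constants $c,C$, and those implicit in $\asymp$, depend only on the constants in the assumptions and hypotheses. All statements are for $n$ large enough, uniformly in $m\ge n$. "With high probability" means with probability tending to one, uniformly over the model. Put
$$r_n=n^{-2\beta/(4\beta+d)},\qquad a_m=(\log m/m)^{\beta/(2\beta+d)},\qquad\delta=\min\{1,\,d/(2\beta)-1\}>0.$$

### 2.2 Covariate Shift with Posterior Drift

CSPD for class $j$ states that $p=\phi\circ q$ for a strictly increasing $\phi$. We work with the inverse link. Let $\Psi$ be the set of nondecreasing maps $\psi:\mathbb R\to[0,1]$, and let $\Psi_\Lambda$ contain those that are $\Lambda$-Lipschitz, for a fixed $\Lambda\ge2$. We measure a violation by
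$$\Delta=\inf_{\psi\in\Psi}\int|q-\psi\circ p|\,dQ_X .$$

This quantity controls the loss from using the source score at all coverage levels at once. Let $A$ be an upper level set of $p$, and let $A'$ be any set with $Q_X(A')=Q_X(A)$. Then $\int_A\psi\circ p\,dQ_X\ge\int_{A'}\psi\circ p\,dQ_X$ for every $\psi\in\Psi$, so
$$Q(X\in A\mid Y=1)\ \ge\ Q(X\in A'\mid Y=1)-\Delta/Q(Y=1).$$

### 2.3 The Validation Problem

We test
$$H_0:\ q=\psi\circ p\ \text{ for some }\psi\in\Psi_\Lambda\qquad\text{against}\qquad H_1:\ \Delta\ge\varepsilon .$$
The *separation rate* is the infimum of those $\varepsilon$ for which some test has worst-case type I and type II errors summing to at most $1/3$.

The slope bound plays the same role as the one on the transfer functions of Reeve et al. (2021). Some restriction is necessary. With uniform marginals, let $q$ be linear and increasing in $x_1$, and let $p=1/2\pm tx_1$. One sign satisfies CSPD and the other has $\Delta\ge c$, yet they become indistinguishable as $t\to0$. Theorem 3 replaces the slope bound by a margin condition.

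## 3 METHODOLOGY

The plan is to estimate a squared distance between $q$ and $\psi\circ p$ for all links simultaneously, and then to minimize over $\psi$. Plugging in an estimate of $p$ leaves too much bias, so we first construct a nearly unbiased estimate of $\psi\circ p$.

If $a_m/\log m<r_n$, discard source observations until $r_n\le a_m/\log m\le2r_n$. In this section we may therefore write
$$a=a_m,\qquad\varepsilon=a/\log m\ \ge\ r_n .$$
In terms of the original sample sizes, $\varepsilon\asymp r_n+a_m/\log m$.

### 3.1 Debiasing the Transformed Source Posterior

Let $h_0$ be the smallest number of the form $2^{-i}$ with $h_0^\beta\ge a$. For $0\le\ell\le J=\lceil\beta^{-1}\log_2\log m\rceil$, the *level-$\ell$ cubes* form the grid of side $2^{-\ell}h_0$. The finest side $h=2^{-J}h_0$ satisfies $h^\beta\asymp\varepsilon$.

Let $p_\ell(x)$ be the $P_X$-average of $p$ over the level-$\ell$ cube containing $x$. The *histogram* of a subsample at a given level is its average label in each cube, or zero in an empty cube.

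Split the source sample into equal parts $\mathcal S_0,\mathcal S_1,\mathcal S_2$. Let $\hat p$ be the level-0 histogram of $\mathcal S_0$, and set $p_{-1}=\hat p$. For a large constant $C_1$ and a small constant $\tau\le1$, define
$$\rho_\ell=C_1a2^{-\ell\beta},\qquad D_\ell=\frac{p_\ell-p_{\ell-1}}{\rho_\ell},\qquad k_\ell=\lceil\tau2^{-\ell\beta/2}\log m\rceil .$$
Thus $p_J=\hat p+\sum_\ell\rho_\ell D_\ell$.

We use Jackson's theorem in the following form (DeVore and Lorentz, 1993, Chapter 7). For each $k\ge1$ there is a positive linear operator $\mathcal J_k$ from $C[-1,1]$ to the polynomials of degree at most $k$. It reproduces constants and satisfies $\|\mathcal J_kf-f\|_\infty\le C\,\mathrm{Lip}(f)/k$.

Given a Lipschitz $f:\mathbb R\to\mathbb R$ and a finest cube $I$, apply $\mathcal J_{k_\ell}$ in each variable $z_\ell$ to
$$(z_0,\dots,z_J)\mapsto f\Big(\hat p(I)+\sum_\ell\rho_\ell z_\ell\Big).$$
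Call the resulting polynomial $F_{I,f}$.

Divide $\mathcal S_1$ into $2\sum_\ell k_\ell$ equal blocks. For each $\ell$ and $i\le k_\ell$, form $\hat D_{\ell,i}$ by replacing $p_\ell$ and $p_{\ell-1}$ in $D_\ell$ by histograms from two fresh blocks. The known function $p_{-1}$ is left as it is. Define $\hat G_I(f)$ by replacing each monomial $\prod_\ell z_\ell^{e_\ell}$ of $F_{I,f}$ by $\prod_\ell\prod_{i\le e_\ell}\hat D_{\ell,i}(I)$. This is linear in $f$. Define $\hat G'_I(f)$ from $\mathcal S_2$ in the same way.

**Lemma 1.** Condition on $\mathcal S_0$ and on the cube containing each covariate of $\mathcal S_1\cup\mathcal S_2$, taken at the level of its block. With high probability, the conditional law has the following properties, for both $\hat G$ and $\hat G'$.

1. $|\mathbb E\hat G_I(f)-f(p(x))|\le C\,\mathrm{Lip}(f)\,\varepsilon$ for all $x\in I$.
2. $\mathbb E\hat G_I(f)^2\le\varepsilon^{-\delta/2}$ whenever $|f|\le1$.
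3. $\hat G_I(f)=f(\hat p(I))$ if $f$ is constant within distance $Ca$ of $\hat p(I)$.
4. Estimates belonging to different level-0 cubes are independent.

Proofs are deferred to Appendix A.

### 3.2 A Test of Covariate Shift with Posterior Drift

Let $B=\lceil1/\varepsilon\rceil$ and $f_0\equiv1$. For $1\le b\le B$, let $f_b$ be the ramp that rises linearly from 0 to 1 on $[(b-1)\varepsilon,b\varepsilon]$. Set
$$\mathcal L=\Big\{\sum_{b=0}^Bt_bf_b:\ t_b\ge0,\ \ \sum_bt_b\le1,\ \ t_b\le\Lambda\varepsilon\text{ for }b\ge1\Big\}\subset\Psi_\Lambda .$$
By interpolation, every member of $\Psi_\Lambda$ is within $\Lambda\varepsilon$ of a member of $\mathcal L$ on $[0,1]$.

> **Algorithm 1. Validation of CSPD**
>
> **Input:** the two samples and constants $C_2,C_3$.
>
> **Output:** a link $\hat\psi$, a bound $\hat\Delta$, and a decision.
>
> 1. Construct $\hat G$ and $\hat G'$ as in Section 3.1.
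> 2. Split the target sample into parts $\mathcal T_1,\mathcal T_2$ of size $n'=\lfloor n/2\rfloor$.
> 3. For each finest cube $I$, let
> $$U_I(\psi)=\frac{h^{-d/2}}{n'}\sum_{i\in\mathcal T_1}\mathbb 1\{X_i\in I\}\big(Y_i-\hat G_I(\psi)\big).$$
> Define $U'_I(\psi)$ likewise from $\mathcal T_2$ and $\hat G'$.
> 4. Let $\hat\psi$ minimize $\langle U(\psi),U'(\psi)\rangle$ over $\mathcal L$, and let $\hat T$ be the minimum.
> 5. Set $\hat\Delta=\sqrt{2\max(\hat T,0)}+C_2\varepsilon$. Reject $H_0$ if $\hat\Delta>C_3\varepsilon$.

**Theorem 1.** The constants can be chosen so that, for every $(P,Q)$ satisfying (A) and (B), with probability at least $5/6$,
$$\Delta\le\int|q-\hat\psi\circ p|\,dQ_X\le\hat\Delta .$$
Under $H_0$, we also have $\hat\Delta\le C_3\varepsilon$ on the same event.

Any other fixed confidence level is obtained by changing $C_2$ and $C_3$.

## 4 ASYMPTOTIC PROPERTIES

Our main result is that Algorithm 1 is optimal up to a constant factor.

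**Theorem 2.** Under (A) and (B), the separation rate satisfies
$$\varepsilon^*(m,n)\asymp r_n+\frac{a_m}{\log m}.$$

The lower bound holds even if the two marginals and the link under $H_0$ are disclosed. That link is strictly increasing, with slope in $[1/5,2]$, and the alternatives are far from every function of $p$, monotone or not.

Up to logarithms, the two terms cross at $m=n^{(4\beta+2d)/(4\beta+d)}$. Above this point, validating CSPD is no harder than testing a fully specified target posterior. Below it, the source sample is the bottleneck, even though it is the larger sample. When $m\asymp n$, validation is as hard as estimation up to logarithms.

The same rate applies to testing all of a fixed number $K$ of classes. For the upper bound, run Algorithm 1 on each class at a higher confidence level. For the lower bound, divide the label $Y=0$ uniformly among the other $K-1$ classes. This adds no information, and under the null it gives each class a link with the same range of slopes.

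We next remove all regularity from the link, at the price of a margin condition.

**(C).** Under $P_X$, the score $p(X)$ has a density at most $M$, where $M$ is a sufficiently large constant.

**Theorem 3.** Under (A)–(C), let the null hypothesis be that $q=\psi\circ p$ for some $\psi\in\Psi$. Its separation rate $\varepsilon^*_\Psi$ satisfies
$$c\Big(r_n+\frac{a_m}{\log m}\Big)\le\varepsilon^*_\Psi(m,n)\le C(r_n+a_m).$$

The source term in these lower bounds uses a target marginal supported on many separated cubes, in the manner of Audibert and Tsybakov (2007). When the support is connected, a test could try to trace the curve $(p(x),q(x))$ continuously through the feature space. The next theorem shows that no such strategy improves the exponent.

**Theorem 4.** Assume (A), and let $P_X=Q_X$ be known to be uniform on $[0,1]^d$. The separation rate $\varepsilon^*_{\rm unif}$ for $H_0$ satisfies
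$$c\Big(r_n+m^{-\beta/(2\beta+d)}e^{-C\sqrt{\log m\,\log\log m}}\Big)\le\varepsilon^*_{\rm unif}(m,n)\le C\Big(r_n+\frac{a_m}{\log m}\Big).$$

In this setting, the usual two-sample quadratic statistic tests $q=p$ at the rate $r_n$ for all $m\ge n$. Allowing a monotone link therefore changes the exponent. The proof builds a link from Prouhet–Thue–Morse signs (Allouche and Shallit, 1999) and traverses it with a random clock that hides those signs from all low-order moments.

Finally, consider g-CSPD at the target threshold $1/2$. It states that $p=\phi\circ q$, here $Q_X$-almost everywhere, with $\phi(z)<\phi(1/2)<\phi(z')$ whenever $z<1/2<z'$. It forces
$$\Delta_g=\inf_tQ_X\big(\{q\ge1/2\}\,\triangle\,\{p\ge t\}\big)$$
to vanish. The constraint is one-sided, and the obstruction that Juditsky and Nemirovski (2002) found for positivity testing carries over.

**Proposition 1.** Assume (A)–(C), and that $q(X)$ has a density at most $M$ under $Q_X$. The separation rate for testing g-CSPD against $\Delta_g\ge\varepsilon$ is at least $c\,a_n/\log^2n$, even if $P$ and $Q_X$ are known.

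For the marginals used in the proof, a histogram of the target data alone estimates $\{q\ge1/2\}$ with error $O(a_n)$. Checking the weaker assumption therefore costs, up to logarithms, as much as doing without it.

## 5 CONCLUSION

We have determined how many source and target labels are needed to validate CSPD. With enough source data, the source ranking can be certified using polynomially fewer target labels than learning the target posterior would take. For g-CSPD this is impossible.

The rate in Theorem 2 is sharp up to constants. Theorem 3 leaves one logarithmic factor open in the source term, and Theorem 4 leaves a subpolynomial factor. We have not treated $\beta>1$, $d=1$, $d\le2\beta$, or unknown smoothness. The quadratic program in Algorithm 1 need not be convex, and we make no claim about its running time.

## References

Allouche, J.-P. and Shallit, J. (1999). The ubiquitous Prouhet–Thue–Morse sequence. In *Sequences and Their Applications*. Springer.

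Audibert, J.-Y. and Tsybakov, A. B. (2007). Fast learning rates for plug-in classifiers. *Annals of Statistics*, 35.

Bordino, A. and Berrett, T. B. (2025). Nonparametric inference for ratios of densities via uniformly valid and powerful permutation tests. arXiv:2505.24529.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 39.

Cai, T. T. and Wei, H. (2021). Transfer learning for nonparametric classification: Minimax rate and adaptive classifier. *Annals of Statistics*, 49.

DeVore, R. A. and Lorentz, G. G. (1993). *Constructive Approximation*. Springer.

Han, W., Qu, L., Zhou, T., Li, Z. and Liang, L. (2026). The label complexity of useful class-conditional prediction sets under distribution shift. arXiv:2607.18088.

Han, Y., Jiao, J. and Mukherjee, R. (2020). On estimation of $L_r$-norms in Gaussian white noise models. *Probability Theory and Related Fields*, 177.

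Hou, Z. and Xia, D. (2026). Nonparametric goodness-of-fit testing under covariate shift. arXiv:2608.04860.

Ingster, Y. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Juditsky, A. and Nemirovski, A. (2002). On nonparametric tests of positivity/monotonicity/convexity. *Annals of Statistics*, 30.

Lei, J. (2014). Classification with confidence. *Biometrika*, 101.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113.

Reeve, H. W. J., Cannings, T. I. and Samworth, R. J. (2021). Adaptive transfer learning. *Annals of Statistics*, 49.

Sadinle, M., Lei, J. and Wasserman, L. (2019). Least ambiguous set-valued classifiers with bounded error levels. *Journal of the American Statistical Association*, 114.

Scott, C. (2019). A generalized Neyman–Pearson criterion for optimal domain adaptation. In *Algorithmic Learning Theory*.

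Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Annals of Statistics*, 10.

Tibshirani, R. J., Barber, R. F., Candès, E. and Ramdas, A. (2019). Conformal prediction under covariate shift. In *NeurIPS*.

Wang, B. and Qiao, X. (2025). Conformal prediction under generalized covariate shift with posterior drift. In *AISTATS*. arXiv:2502.17744.

Xiang, P., Zhou, L. and Yang, Y. (2026). Synergistic learning in domain adaptation with a known link: A minimax understanding. arXiv:2610.15576.

## A PROOFS

### A.1 Proof of Lemma 1

Note that $mh_0^d\ge a^{-2}\log m$. By (B) and the Chernoff and Hoeffding inequalities, $\|\hat p-p_0\|_\infty\le Ca$ with high probability. Also $\|p_\ell-p\|_\infty\le L(2^{-\ell}h_0)^\beta$. Hence $|D_\ell|\le1$ for all $\ell$ if $C_1$ is large.

Each block has at least $cm/\log m$ points, where $c$ does not depend on $\tau$. Its expected count in a level-$\ell$ cube is at least $ca^{-2}2^{-\ell d}$, which exceeds a fixed positive power of $m$. With high probability, all counts are at least half of this bound. We work on these events.

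Under the conditioning, the labels of a block in a given cube are i.i.d., with mean the $P_X$-average of $p$ over that cube. For fixed $I$, the variables $\hat D_{\ell,i}(I)$ are therefore independent, with
$$\mathbb E\hat D_{\ell,i}(I)=D_\ell(I),\qquad\mathbb E\hat D_{\ell,i}(I)^2\le1+Ca^22^{\ell d}/\rho_\ell^2\le C^{\ell+1}.$$

It follows that $\mathbb E\hat G_I(f)=F_{I,f}(D_0(I),\dots,D_J(I))$. Each $\mathcal J_k$ is a contraction in the sup norm. Applying the operators one at a time gives
$$|\mathbb E\hat G_I(f)-f(p_J(I))|\le C\,\mathrm{Lip}(f)\sum_\ell\frac{\rho_\ell}{k_\ell}\le C\,\mathrm{Lip}(f)\,\frac{\varepsilon}{\tau}.$$
Since $\|p_J-p\|_\infty\le C\varepsilon$, this proves part 1.

If $|f|\le1$, then $|F_{I,f}|\le1$ on $[-1,1]^{J+1}$, so its tensor Chebyshev coefficients are at most $2^{J+1}$ in absolute value. The absolute coefficients of the Chebyshev polynomial of degree $k$ sum to at most $3^k$. Thus the absolute monomial coefficients of $F_{I,f}$ sum to at most
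$$\prod_\ell2(k_\ell+1)3^{k_\ell}\le\prod_\ell12^{k_\ell}.$$
By Minkowski's inequality,
$$\mathbb E\hat G_I(f)^2\le\exp\Big(C\sum_\ell(\ell+1)k_\ell\Big)\le\exp\big(C\tau\log m+C(J+1)^2\big),$$
with $C$ independent of $\tau$. Since $J=O(\log\log m)$ and $1/\varepsilon\ge m^{\beta/(2\beta+d)}$, a small $\tau$ gives part 2.

Part 3 holds because $\sum_\ell\rho_\ell\le Ca$ and the operators reproduce constants. Part 4 holds because different level-0 cubes use disjoint sets of labels. ∎

### A.2 Proof of Theorem 1

We condition as in Lemma 1. Then $U$ and $U'$ are independent and have a common mean $u(\psi)$, with
$$u_I(\psi)=h^{-d/2}Q_I\big(q_I-\mathbb E\hat G_I(\psi)\big).$$
Here $Q_I=Q_X(I)\le\kappa h^d$, and $q_I$ is the $Q_X$-average of $q$ on $I$.

**The mean.** For $\psi\in\mathcal L$ and $x\in I$, the difference $q_I-\mathbb E\hat G_I(\psi)$ is within $C\varepsilon$ of $q(x)-\psi(p(x))$. There are $h^{-d}$ cubes, so the Cauchy–Schwarz inequality gives
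$$\int|q-\psi\circ p|\,dQ_X\le\|u(\psi)\|_2+C\varepsilon.\tag{1}$$
Under $H_0$, the interpolant $\psi^\circ\in\mathcal L$ of the true link satisfies
$$\|u(\psi^\circ)\|_2^2\le\kappa\sum_IQ_I(C\varepsilon)^2\le C\varepsilon^2.\tag{2}$$

**The covariance.** For $\psi=\sum_bt_bf_b$, write
$$Z(\psi)=U(\psi)-u(\psi)=Z_{-1}-\sum_{b=0}^Bt_bZ_b .$$
Here $Z_{-1}$ is the centered contribution of the labels $Y_i$, and $Z_b$ is that of $\hat G_I(f_b)$. Put $w_{-1}=w_0=1$ and $w_b=\Lambda\varepsilon$ for $b\ge1$. Then $t_b\le w_b$ and $\sum_bw_b\le C$.

Let $\Sigma=\sum_bw_b\mathrm{Cov}(Z_b)$. By the law of total covariance, $\Sigma=\Sigma_1+\Sigma_2$. The first part collects the expected covariances given the source data, and the second collects the covariances of the conditional means.

For each $I$, at most $Ca/\varepsilon$ ramps are nonconstant within distance $Ca$ of $\hat p(I)$. Parts 2 and 3 of Lemma 1 give
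$$\sum_{b\ge0}w_b\mathrm{Var}\,\hat G_I(f_b)\le Ca\varepsilon^{-\delta/2},\qquad\sum_{b\ge0}w_b\mathbb E\hat G_I(f_b)^2\le C+Ca\varepsilon^{-\delta/2}\le C.$$

A target observation contributes to only one coordinate, so its second moment matrix is diagonal. Hence $\Sigma_1\preceq(C/n)\,\mathrm{Id}$. Since $n\ge\varepsilon^{-2-d/(2\beta)}$,
$$\|\Sigma_1\|_{\rm op}\le C\varepsilon^3,\qquad\|\Sigma_1\|_F^2\le Ch^{-d}/n^2\le C\varepsilon^4 .$$

The matrix $\Sigma_2$ is positive semidefinite, and it is block diagonal over level-0 cubes by part 4. Its diagonal entries are at most $Ch^da\varepsilon^{-\delta/2}$, so each block has trace at most $Ch_0^da\varepsilon^{-\delta/2}$. Using $h_0^d\le Ca^{2+2\delta}$ and $a=\varepsilon\log m$, we get
$$\|\Sigma_2\|_{\rm op}\le\varepsilon^{3+\delta},\qquad\mathrm{tr}\,\Sigma_2\le\varepsilon^{1-\delta},\qquad\|\Sigma_2\|_F^2\le\varepsilon^4 .$$
Thus $\|\Sigma\|_{\rm op}\le C\varepsilon^3$ and $\|\Sigma\|_F\le C\varepsilon^2$. The same bounds hold for the matrix $\Sigma'$ built from $Z'=U'-u$.

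**Uniformity in the link.** All the vectors $u(\psi)$ lie in a fixed subspace of dimension at most $B+2$. Let $\Pi$ be the orthogonal projection onto it. The Cauchy–Schwarz inequality with weights $w_b$ gives
$$\mathbb E\sup_{\psi\in\mathcal L}\|\Pi Z(\psi)\|_2^2\le C\,\mathrm{tr}(\Pi\Sigma)\le C\varepsilon^2,$$
and likewise for $Z'$. It also gives
$$\mathbb E\sup_{\psi\in\mathcal L}\langle Z(\psi),Z'(\psi)\rangle^2\le C\sum_{b,b'}w_bw_{b'}\mathbb E\langle Z_b,Z'_{b'}\rangle^2=C\,\mathrm{tr}(\Sigma\Sigma')\le C\varepsilon^4 .$$

Now $\langle U,U'\rangle=\|u\|_2^2+\langle u,\Pi Z+\Pi Z'\rangle+\langle Z,Z'\rangle$. By Markov's inequality, with conditional probability at least $0.9$,
$$\big|\langle U(\psi),U'(\psi)\rangle-\|u(\psi)\|_2^2\big|\le\tfrac12\|u(\psi)\|_2^2+C\varepsilon^2\quad\text{for all }\psi\in\mathcal L.\tag{3}$$
Applying (1) and (3) at $\hat\psi$ proves the confidence bound. Under $H_0$, (2) and (3) give $\hat T\le C\varepsilon^2$. ∎

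### A.3 Moment Matching Lemma

The following is a Bernoulli form of the standard moment matching bound.

**Lemma 2.** Let $\mu\in[1/4,3/4]^N$, and let $\theta,\theta'$ be random vectors in $[-b,b]^N$ with $b\le1/4$. Suppose that
$$\Big|\mathbb E\prod_{i\in S}\theta_i-\mathbb E\prod_{i\in S}\theta'_i\Big|\le\zeta b^{|S|}\quad\text{whenever }|S|<R.$$
Put $\lambda=6Nb^2$. The mixtures of $\bigotimes_i\mathrm{Bern}(\mu_i+\theta_i)$ and $\bigotimes_i\mathrm{Bern}(\mu_i+\theta'_i)$ satisfy
$$\mathrm{TV}^2\le\zeta^2e^\lambda+\sum_{r\ge R}\lambda^r/r!.$$
In particular, $\mathrm{TV}\le2^{1-R}$ if $\zeta=0$ and $\lambda\le R/(4e)$.

*Proof.* Relative to $\bigotimes_i\mathrm{Bern}(\mu_i)$, the first mixture has density $\mathbb E\prod_i(1+\theta_i\chi_i)$, where $\chi_i=(y_i-\mu_i)/\{\mu_i(1-\mu_i)\}$. The products $\prod_{i\in S}\chi_i$ are orthogonal, with squared norms at most $6^{|S|}$. Expand the difference of the two densities in these products, use $\binom Nr\le N^r/r!$, and bound TV by half the $L^2$ norm. The last claim follows from $\lambda^r/r!\le(e\lambda/r)^r$. ∎

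**Common setup for the lower bounds.** From now on $p_0$ denotes the function $p_0(x)=1/2+\gamma(x_1-1/2)$, where $\gamma>0$ is a small constant. Take $P_X$ uniform, and use a grid of cubes $I$ with side $h$ and centers $x_I$, where $1/h$ is even. A *slab* is the set of cubes with a given range of $x_1$.

The *core* of $I$ is the concentric cube of volume $h^d/\kappa$. Let $g_I$ equal 1 on the core, vanish outside $I$, and be linear in $\|x-x_I\|$ in between. To check (A), we use that a function bounded by $b$ with Lipschitz constant $b/h$ has Hölder constant at most $2bh^{-\beta}$.

Each proof gives two priors that lie in the null and the alternative, respectively, with high probability. If the resulting laws of the data have $\mathrm{TV}\le1/2$, every test has total error at least $1/2-o(1)$.

Under all our priors, the labels in different cubes are independent given the covariates. Every cube has mass $h^d$ under both marginals. We may therefore apply Lemma 2 in each cube and add the bounds. In each application, the expected count per cube grows polynomially, so with high probability no count exceeds twice its expectation.

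### A.4 Proof of Theorem 2

The upper bound is Theorem 1. We bound the two terms from below separately.

**The target term.** This is the classical argument of Ingster. Take $Q_X$ uniform, $p=p_0$, $h\asymp n^{-2/(4\beta+d)}$ and $\varepsilon=ch^\beta$. Under the null, $q=p_0$. Under the alternative,
$$q=p_0+\varepsilon\sum_Is_I\tilde g_I,\qquad\tilde g_I(x)=g_I(x)\,\frac{x_2-x_{I,2}}{h},$$
with independent uniform signs $s_I$.

Reflecting $x_2$ within a cube preserves $p$ and reverses the perturbation. Hence $\int|q-f\circ p|\ge\varepsilon\sum_I\int|\tilde g_I|\ge c'\varepsilon$ for every measurable $f$.

Let $\lambda_I=\varepsilon^2\int\tilde g_I^2/\{p_0(1-p_0)\}\le6\varepsilon^2h^d$. With an independent copy $s'$ of $s$,
$$1+\chi^2=\mathbb E\Big(1+\sum_Is_Is'_I\lambda_I\Big)^n\le\exp\Big(\frac{n^2}2\sum_I\lambda_I^2\Big)\le\exp(18n^2\varepsilon^4h^d).$$
This is at most 2 for small $c$. Thus $\mathrm{TV}\le1/2$, and $\varepsilon^*\ge c''r_n$.

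**The source term.** Take $Q_X$ uniform on the union of the cores, and set
$$h\asymp(\log m/m)^{1/(2\beta+d)},\qquad R=\lceil2\log_2m\rceil,\qquad\varepsilon=ch^\beta/R.$$
Draw independent $l_I\sim\mathrm{Bin}(R,1/2)$ and independent uniform signs $s_I$. Under both priors,
$$p=p_0+\varepsilon\sum_Il_Ig_I .$$

Under the null, $q=\psi_0\circ p$, where $\psi_0(t)=t+(\varepsilon/4)\sin(\pi t/\varepsilon)$ on an interval containing the range of $p$. Its slope lies in $[1/5,2]$. Under the alternative,
$$q=p+\omega\sum_Is_Ig_I,\qquad\omega=(\varepsilon/4)\sin(\pi p_0/\varepsilon).$$
Assumption (A) holds in both cases when $\gamma$ and $c$ are small. On the core of $I$,
$$q=p+(-1)^{l_I}\omega\ \text{ under the null},\qquad q=p+s_I\,\omega\ \text{ under the alternative}.$$

Fix the source and target covariates in $I$, and let $\mu_i=p_0(X_i)$. A product of fewer than $R$ of the perturbations $\theta_i$ has the form $A_0(l_I)+sA_1(l_I)$. Here $A_0,A_1$ are polynomials of degree below $R$, and $s$ is $(-1)^{l_I}$ or $s_I$. The second term has mean zero under both priors, because
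$$\sum_{l=0}^R(-1)^l\binom RlA_1(l)=0 .$$

Lemma 2 therefore applies with $\zeta=0$, $b=2ch^\beta$ and $N\le4mh^d$. For small $c$ we have $\lambda\le Cc^2\log m\le R/(4e)$. The total variation distance is at most $2h^{-d}m^{-2}+o(1)=o(1)$.

It remains to bound $\Delta$ under the alternative. Group the cubes by slab and by the value of $l_I$, which gives at most $(R+1)/h$ groups. Within each group, pair cubes of opposite signs. A group of size $N'$ leaves at most $\sqrt{N'}$ cubes unpaired in expectation. Since $d\ge2$, the expected total left unpaired is at most $\{(R+1)h^{-1-d}\}^{1/2}=o(h^{-d})$.

At corresponding points of paired cores, $p$ takes the same value and $q$ takes the values $p\pm\omega$. Hence, with high probability,
$$\inf_f\int|q-f\circ p|\,dQ_X\ge\int|\omega|\,dQ_X-o(\varepsilon).$$
The set $\{|\omega|\le t\varepsilon\}$ has volume at most $Ct$, so its $Q_X$-mass is at most $1/2$ for a small constant $t$. Therefore $\Delta\ge c'\varepsilon\asymp a_m/\log m$. ∎

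### A.5 Proof of Theorem 3

**Lower bound.** It suffices to check (C) for the priors of Section A.4. The variable $p_0(X)$ has density $1/\gamma$, which handles the target term.

For the source term, put $p^{(l)}=p_0+\varepsilon l\sum_Ig_I$. Along a line parallel to the first axis, this function has at most three linear pieces per cube, with slopes $\gamma$ and $\gamma\pm C\varepsilon l/h$. All slopes have absolute value at least $\gamma/2$. For $\beta=1$ this holds when $c$ is small, and for $\beta<1$ it holds because $\varepsilon/h\to\infty$.

Consider a piece of slope $s$ and length $v$. The ranges of its copies in successive cubes are shifted by $\gamma h$, so they cover any value at most $1+|s|v/(\gamma h)$ times. Together they contribute at most $1/|s|+v/(\gamma h)$ to the density. Thus $p^{(l)}(X)$ has density at most $7/\gamma$.

By Hoeffding's inequality, with high probability each value $l$ has frequency at most $2^{-R}\binom Rl+1/(R+1)$ in every slab. These bounds sum to 2, so $p(X)$ has density at most $14/\gamma$.

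**The test.** We use part of the target sample to locate the steep parts of the link, and give those parts less weight.

Let $\varepsilon=r_n+a_m$, and take a grid with $h^\beta\asymp\varepsilon$. With high probability, the source histogram satisfies $\|\hat p-p\|_\infty\le\rho:=C\varepsilon$. Condition on such a source sample. For $0\le b\le1/\rho$, let $S_b=\{b\rho\le\hat p<(b+1)\rho\}$. By (B) and (C), both the volume of $S_b$ and $\pi_b=Q_X(S_b)$ are at most $C\varepsilon$.

Split the target sample into three parts of size $n'=\lfloor n/3\rfloor$. In the first part, let $N_b$ be the count in $S_b$ and $\hat\mu_b$ the average label, with $\hat\mu_b=0$ if $N_b=0$. Define
$$e_b=\min\{1,\sqrt{\log n/N_b}\},\qquad\hat\pi_b=(N_b+\log n)/n',$$
$$q_b^+=1\wedge\min_{b'\ge b+3}(\hat\mu_{b'}+e_{b'}),\qquad q_b^-=0\vee\max_{b'\le b-3}(\hat\mu_{b'}-e_{b'}),$$
$$v_b=\varepsilon+|q_b^+-q_b^-|\sqrt{\hat\pi_b/\varepsilon}.$$
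For each cube $I\subset S_b$, use the second part to form
$$U_I=\frac{h^{-d/2}}{n'}\sqrt{\frac{\varepsilon}{v_b}}\sum_i\mathbb 1\{X_i\in I\}(Y_i-q_b^+),$$
and form $U'_I$ from the third part. Accept if $\sum_bv_b\le C_4$ and $\langle U,U'\rangle\le C_4\varepsilon^2$.

Given the first part, $U$ and $U'$ are i.i.d., with some mean $u$ and covariance at most $(\kappa/n')\,\mathrm{Id}$. The variance of $\langle U,U'\rangle$ is at most $C\|u\|_2^2/n+Ch^{-d}/n^2$. So with probability at least $0.9$,
$$\big|\langle U,U'\rangle-\|u\|_2^2\big|\le\tfrac12\|u\|_2^2+C\varepsilon^2.\tag{4}$$

**Type I error.** Suppose $q=\psi\circ p$, and write $\psi_b=\psi(b\rho)$. On $S_b$ we have $\psi_{b-1}\le q\le\psi_{b+2}$. Let $\mu_b$ be the $Q_X$-average of $q$ on $S_b$, with $\mu_b=\psi_b$ if $\pi_b=0$. By the Hoeffding and Chernoff inequalities, with high probability,
$$|\hat\mu_b-\mu_b|\le e_b,\qquad\pi_b\le C\hat\pi_b,\qquad\hat\pi_b\le C\varepsilon\qquad\text{for all }b.$$
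On this event, $q_b^-\le\psi_{b-1}\le\psi_{b+2}\le q_b^+$.

Group the indices by their residue modulo 3 and by the dyadic interval $(2^{-i-1},2^{-i}]$ containing $\hat\pi_b$. If $b'$ follows $b$ in a group, then $q_b^+\le\mu_{b'}+2e_{b'}$ and $q_{b'}^-\ge\mu_b-2e_b$. Telescoping gives
$$\sum(q_b^+-q_b^-)\le2+4\sum e_b$$
within each group. The values of $\sqrt{\hat\pi_b/\varepsilon}$ are bounded and decay geometrically across the dyadic intervals. Also $e_b\sqrt{\hat\pi_b}\le C\sqrt{\log n/n}$. Hence
$$\sum_bv_b\le C+C\sqrt{\frac{\log n}{n\varepsilon^3}}\le C,$$
where the last step uses $d>2\beta$. Finally, $\hat\pi_b(q_b^+-q_b^-)^2\le\varepsilon v_b^2$, so
$$\|u\|_2^2\le\kappa\varepsilon\sum_b\frac{\pi_b(q_b^+-q_b^-)^2}{v_b}\le C\varepsilon^2\sum_bv_b\le C\varepsilon^2 .$$
By (4), the test accepts if $C_4$ is large.

**Type II error.** Suppose that (4) holds and the test accepts. Then $\|u\|_2\le C\varepsilon$. The sequence $q_b^+$ is nondecreasing, so it defines a step function $\tilde\psi\in\Psi$ with $\tilde\psi\circ\hat p=q_b^+$ on $S_b$. By (A) and the Cauchy–Schwarz inequality,
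$$\int|q-\tilde\psi\circ\hat p|\,dQ_X\le C\varepsilon+\|u\|_2\Big(\sum_b\mathrm{vol}(S_b)\frac{v_b}{\varepsilon}\Big)^{1/2}\le C\varepsilon .$$
By (B) and (C),
$$\int|\tilde\psi\circ\hat p-\tilde\psi\circ p|\,dQ_X\le\kappa^2M\int\{\tilde\psi(t+\rho)-\tilde\psi(t-\rho)\}\,dt\le2\kappa^2M\rho .$$
Thus acceptance implies $\Delta\le C\varepsilon$. ∎

### A.6 Proof of Theorem 4

The upper bound and the term $r_n$ have already been proved. For the source term, the target sample now sees every part of each cube, so we must match the moments of entire continuous paths.

**Step 1: four ordered times whose laws cancel.** Let $\sigma=(1,-1,-1,1)$, and let $\pi(t)\propto2^{-|t|/4}$ be a probability distribution on $\mathbb Z$. Draw $t_1\sim\pi$ and set
$$t_2=t_1+1+\xi,\qquad t_3=t_1+3,\qquad t_4=t_1+4+\xi',$$
where $\xi,\xi'\in\{0,1\}$ satisfy
$$\mathbb P(t_1=t-1,\,\xi=1)=(\pi(t-3)-\pi(t))_+,\qquad\mathbb P(t_1=t-4,\,\xi'=1)=(\pi(t)-\pi(t-3))_+ .$$
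This is possible because any five consecutive values of $\pi$ are within a factor of 2 of each other.

We have $t_1<t_2<t_3<t_4$ and, for every integer $t$,
$$\mathbb P(t_1\le t<t_2)=\max\{\pi(t),\pi(t-3)\}=\mathbb P(t_3\le t<t_4).$$
Taking differences in $t$ gives $\sum_i\sigma_i\mathbb P(t_i=t)=0$.

Now condition on $|t_1|\le T_0=\lceil12\log_2m\rceil$, add $T_0$ to all four times, and put $T=2T_0+6$. The times lie in $\{0,\dots,T-1\}$, and
$$\zeta_0:=\sum_t\Big|\sum_i\sigma_i\mathbb P(t_i=t)\Big|\le Cm^{-3}.\tag{5}$$

**Step 2: a fixed curve with a random clock.** Let $W_0(t)=\frac14\sin(\pi t)$ on $[0,1]$ and $W_0=0$ elsewhere. Define
$$W_{\ell+1}(t)=\sum_{i=1}^4\sigma_iW_\ell\big(t-(i-1)4^\ell\big).$$
Then $W_\ell$ is deterministic, supported on $[0,4^\ell]$, and $(\pi/4)$-Lipschitz.

Let $u_0(r)=\min\{1,\max(r,0)\}$ and $w_0=W_0\circ u_0$. Given four independent copies of $(u_\ell,w_\ell)$ and independent times from Step 1, define
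$$u_{\ell+1}(r)=\sum_{i=1}^4u_\ell^{(i)}(Tr-t_i),\qquad w_{\ell+1}(r)=\sum_{i=1}^4\sigma_iw_\ell^{(i)}(Tr-t_i).$$
The four copies vary in order, on subintervals of $[0,1]$ with disjoint interiors. By induction, $u_\ell$ increases continuously from 0 to $4^\ell$ on $[0,1]$, its slopes lie in $\{0,T^\ell\}$, and $w_\ell=W_\ell\circ u_\ell$.

*Claim.* Consider a product of $e\le\ell$ factors, each a value of $u_\ell$ or $w_\ell$ at a fixed point. If the number of $w$-factors is odd, the expectation of the product is at most $\ell\zeta_04^{\ell e}$ in absolute value.

The claim is vacuous for $\ell=0$. At level $\ell+1$, expand a product of $e\le\ell+1$ factors by assigning each factor to one of the four copies.

Suppose that an assignment uses at least two copies. Then some copy receives at most $\ell$ factors, with an odd number of $w$-factors. Condition on the times and use independence of the copies. Since $|u_\ell|,|w_\ell|\le4^\ell$, the term is at most $\ell\zeta_04^{\ell e}$ in absolute value. There are at most $4^e$ such terms.

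The four assignments that use a single copy sum to $\sum_i\sigma_i\mathbb EF(t_i)$, for one deterministic function $F$ with $|F|\le4^{\ell e}$. By (5), this is at most $\zeta_04^{\ell e}$ in absolute value. Adding the two bounds proves the claim.

**Step 3: the priors.** Set
$$k=\Big\lceil\sqrt{2\log m/\log(T/4)}\Big\rceil,\qquad h\asymp m^{-1/(2\beta+d)},\qquad\varepsilon=ch^\beta T^{-k}.$$
For each cube, take an independent copy $(u^I,w^I)$ of $(u_k,w_k)$. For $x\in I$, put $r=1-2\|x-x_I\|/h$ and
$$p(x)=\tfrac12+\varepsilon u^I(r),\qquad q(x)=p(x)+\varepsilon s_Iw^I(r).$$
Under the null, all $s_I$ equal 1. Then $q=\psi\circ p$ everywhere, for the fixed link $\psi(t)=t+\varepsilon W_k((t-1/2)/\varepsilon)$ on $[0,1]$, whose slope lies in $[1/5,2]$. Under the alternative, the $s_I$ are independent uniform signs.

Both functions equal $1/2$ on cube boundaries. They differ from $1/2$ by at most $b=2\cdot4^k\varepsilon\le2ch^\beta$, and their Lipschitz constants are at most $4ch^\beta/h$. So (A) holds for small $c$.

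A product of perturbations has the same expectation under the two priors, except for terms with an odd number of $w$-factors. These terms have mean zero under the alternative, and the claim bounds them under the null. Lemma 2 therefore applies with $R=k+1$, $\zeta=k\zeta_0$ and $N\le4mh^d$. For small $c$ we have $\lambda\le(4/T)^{2k}\le1$, so in each cube
$$\mathrm{TV}^2\le Ck^2\zeta_0^2+C(4/T)^{2k^2}\le Cm^{-4}.$$
The total variation distance over all cubes is $o(1)$.

**Step 4: separation.** The function $u^I$ crosses $(0,1)$ with slope $T^k$, at values $r\le1-3/T$. Within a cube, $r$ has density $d(1-r)^{d-1}$, which is at least $T^{-d}$ on this range. So each cube contributes at least $h^dT^{-k-d}$ to the density of $(p(X)-1/2)/\varepsilon$ on $(0,1)$.

Where this variable equals $t\in(0,1)$, we have $q-p=\varepsilon s_IW_0(t)$. With high probability, each sign occurs in at least a third of the cubes. Then, for every measurable $f$,
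$$\int|q-f\circ p|\ge\tfrac13T^{-k-d}\int_0^12\varepsilon W_0(t)\,dt\ge c'h^\beta T^{-2k-d}.$$
Since $(2k+d)\log T\le C\sqrt{\log m\,\log\log m}$, the theorem follows. ∎

### A.7 Proof of Proposition 1

Take $p=p_0$ and $Q_X$ uniform on the cores. Set
$$h\asymp(\log n/n)^{1/(2\beta+d)},\quad k=\lceil2\log_2n\rceil,\quad H=k^2,\quad b=\gamma h\lfloor h^{\beta-1}\rfloor .$$
The band $\{1/2\le p_0\le1/2+b\}$ is a union of slabs, with $Q_X$-mass $b/\gamma\asymp a_n$. For independent integers $l_I$, define
$$q=p_0+\sum_{I\subset\text{band}}g_I\cdot\Big\{\frac{(l_I-1)b}{H}-\Big(1-\frac1H\Big)\Big(p_0-\frac12\Big)\Big\}.$$
On cores in the band, $q=1/2+\{(l_I-1)b+p_0-1/2\}/H$. For $0\le l_I\le H$ we have $|q-p_0|\le b$, and (A) holds when $\gamma$ is small.

Under the null, $l_I$ has the uniform law $\nu_0$ on $\{1,\dots,H\}$. On cores in the band, $q$ then lies in $(1/2,1/2+b)$ and determines $p>1/2$. Outside the band, $q=p$. So g-CSPD holds.

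Under the alternative, $l_I$ has law
$$\nu_1=\nu_0+\frac1{2H}\sum_{i=-k}^k(-1)^i\frac{\binom{2k}{k+i}}{\binom{2k}{k}}\,\delta_{i^2},$$
where $\delta_{i^2}$ is a point mass. A difference of order $2k$ annihilates polynomials of degree below $2k$. Hence $\nu_1$ has total mass one and matches all moments of $\nu_0$ of order below $k$. Its masses lie in $[0,2/H]$, and $\nu_1(0)=1/(2H)$.

The source law is fixed, so only the target labels are informative. Their perturbations are affine in $l_I$. Lemma 2 applies with $R=k$, $\zeta=0$ and $\lambda\le C\gamma^2\log n\le k/(4e)$, and it gives $\mathrm{TV}=o(1)$.

With high probability under either prior, every value has frequency at most $3/H$ in every slab of the band. Then $q(X)$ has density at most $4\kappa/\gamma$. Under the alternative, the value 0 also has frequency at least $1/(4H)$ in every such slab, with high probability.

Within the band, $q<1/2$ on exactly those cores with $l_I=0$. A level set of $p$ depends only on $x_1$, so it disagrees with $\{q\ge1/2\}$ on at least a fraction $1/(4H)$ of the mass of the band. Therefore $\Delta_g\ge c\,a_n/\log^2n$. ∎
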